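# How close can spatio-temporal clusters be? The minimax spectral separation on a planar map

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lower bound for spatio-temporal clustering is established, together with an algorithm that attains it. Each of $n$ planar locations carries an independent stationary Gaussian series of length $T$, whose spectral density has Sobolev smoothness $\beta\ge1$. There are $k$ classes, with sizes comparable to $m=n/k$ and disjoint convex hulls. The spectral separation needed to classify most locations correctly is shown to be of order
$$(mT)^{-2\beta/(4\beta+1)}+T^{-\beta},$$
provided the smoothness class has room for $k$ spectra that far apart. This holds for every arrangement of the locations, with no logarithmic factor. In three dimensions, for Voronoi classes and large $k\le m^2$, the worst-case rate has $mT/\sqrt{\log k}$ in place of $mT$. Finally, a two-class example shows that the algorithm of Deb and Karmakar can require a separation of order $T^{-1/2}$, however many locations there are and however its mixing parameter is chosen.

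*Keywords:* Clustering, Minimax lower bound, PAM, Spatio-temporal, Spectral density

## 1. Introduction

### 1.1. A motivating example

Deb and Karmakar [1] cluster the COVID-19 incidence series of 3091 American counties, observed over 435 days. They apply partitioning around medoids (PAM) to a convex combination of a spatial distance and the $\mathcal L_2$ distance between smoothed periodograms. Their consistency theorem keeps the number of classes and their spectra fixed. In practice, they search over roughly $\sqrt n$ classes, and they argue that spatial information reduces the amount of data required.

Suppose that neighbouring regions have spectra too close to be distinguished from a single county's series. If the regions were known, we could pool their counties and see the difference. They are not known, and a search over all ways of drawing many regions will also find differences that are pure noise. We ask how much of the benefit of pooling survives this search.

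### 1.2. Relevant literature

Guarantees for clustering stationary processes without locations were given in [2, 3]. Like the theorem of [1], they rely on each series being long enough to reveal its own class. Sharp limits are available for isotropic Gaussian mixtures [4, 5]. In dimension $p$, with $k$ classes of size $m$, [5] found that the critical squared separation is of order $\log k+\sqrt{p\log k/m}$.

When labels are ordered along a line, pooling is well understood through high-dimensional change-point problems [6, 7] and, recently, slowly mixing hidden Markov models [8]. The estimation of a planar region from noisy scalar data is treated in [9]. We are not aware of a minimax result for many unknown planar regions with unknown nonparametric spectra.

Our exponent is the classical one from nonparametric testing [10]. The closest result is [11], which obtained the rate $(mT)^{-2\beta/(4\beta+1)}$ for testing whether one *given* group of $m$ Gaussian series is white noise. We borrow the random-sign prior from this literature.

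On the geometric side, [12] counted partitions with disjoint convex hulls for fixed $k$. We need a count that is uniform in $k$, and derive it from [13] and from the exponential bounds on crossing-free structures [14, 15]. We turn it into an entropy bound by adapting the sampling argument of [16].

### 1.3. Our contributions

For independent Gaussian series in balanced convex classes, we show that finding all the regions requires the same order of separation as testing one known region. The only other term, $T^{-\beta}$, comes from lags that no series is long enough to contain. Theorem 1 gives the lower bound and Theorem 2 the matching upper bound. Both are non-asymptotic and hold on every planar map.

Two examples complete the picture. Theorem 3 shows that the search does have a cost in three dimensions, and determines it for Voronoi classes. Theorem 4 shows that mixing the two distances as in [1] can miss the benefit of pooling entirely.

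Section 2 contains the model and the planar results, Section 3 the examples, and Section 4 the limitations. All proofs are in Section 5.

## 2. Methodology

Let $\mathcal S=\{s_1,\dots,s_n\}\subset\mathbb R^2$ be distinct locations, and let $\boldsymbol Y_i=(Y(s_i,t))_{1\le t\le T}$. Fix an integer $k\ge2$ with $m=n/k\ge8$. For $f(\theta)=\sum_{h\in\mathbb Z}\gamma_he^{\iota h\theta}$, write
$$\|f\|^2=\frac1{2\pi}\int_0^{2\pi}f^2=\sum_h\gamma_h^2 .$$
We fix $\beta\ge1$ and $R\ge2$. The positive constants $c,C$ depend only on these two numbers and may change from line to line.

**Assumption 1.** *The $\boldsymbol Y_i$ are independent, zero-mean, stationary Gaussian series whose autocovariances satisfy $\sum_h(1+|h|)^{2\beta}\gamma_h^2\le R^2$. Their spectral densities obey $f_i=f_j$ within a class and $\|f_i-f_j\|\ge\rho$ between classes.*

**Assumption 2.** *Every class has between $m/4$ and $4m$ locations, and the convex hulls of the classes are pairwise disjoint.*

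Let $\mathcal P$ be the family of partitions satisfying Assumption 2, and let $\mathcal P_k$ consist of those with exactly $k$ classes. The convexity condition covers all Voronoi partitions, such as those in the first simulation design of [1]. Geodesically convex classes in an open hemisphere reduce to this setting by gnomonic projection.

### 2.1. Evaluation of the clustering results

For partitions $\mathcal G$ and $\mathcal H$, let $\ell(\mathcal G,\mathcal H)$ be the smallest fraction of locations whose deletion makes them coincide. This is a metric, and it equals the misclassification rate under the best matching of labels.

It is equivalent to the symmetric purity SP of [1], since
$$1-\mathrm{SP}\le\ell\le2(1-\mathrm{SP}).$$
Indeed, both purities are at least $1-\ell$. Conversely, keeping in each class of either partition only its largest intersection with a class of the other leaves a set on which they coincide.

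The minimax risk is
$$\mathcal R(\rho)=\inf_{\hat{\mathcal H}}\ \sup\ \mathbb E\,\ell(\mathcal G,\hat{\mathcal H}).$$
The infimum is over all procedures, and the supremum is over $\mathcal G\in\mathcal P_k$ and spectra satisfying Assumption 1.

### 2.2. A lower bound for all algorithms

Define
$$\rho_*=(mT)^{-2\beta/(4\beta+1)}+T^{-\beta}.$$

**Theorem 1.** *For every $\mathcal S\subset\mathbb R^2$, if $0<\rho\le c\min\{\rho_*,(\log k)^{-\beta}\}$, then $\mathcal R(\rho)\ge1/200$.*

The restriction involving $k$ is unavoidable. The Sobolev ball has metric entropy of order $\rho^{-1/\beta}$ [17], so Assumption 1 cannot be satisfied when $\rho>C(\log k)^{-\beta}$.

The proof uses Gaussian moving averages of finite order, which satisfy the moment and dependence conditions of [1]. Since $\mathbb P(\hat{\mathcal H}\ne\mathcal G)\ge\mathbb E\ell$, the bound also applies to exact recovery, the criterion used there.

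### 2.3. Clustering algorithm for known number of classes

Our algorithm uses the locations to restrict the candidate partitions, and the spectral distances to choose among them.

> **Algorithm 1**
>
> **Input:** Locations, series, the number of classes $k$ and the smoothness $\beta$.
>
> **Output:** A partition $\hat{\mathcal H}$.
>
> - **Step 1:** Set $B=\min\{\lceil(mT)^{2/(4\beta+1)}\rceil,\lceil T/2\rceil\}$.
> - **Step 2:** Compute $\hat f_i(\theta)=\sum_{|h|<B}\hat\gamma_{i,|h|}e^{\iota h\theta}$, where $\hat\gamma_{i,h}=(T-h)^{-1}\sum_{t\le T-h}Y(s_i,t)Y(s_i,t+h)$.
> - **Step 3:** Return a minimizer over $\mathcal P_k$ of
> $$J(\mathcal H)=\sum_{H\in\mathcal H}\frac1{2(|H|-1)}\sum_{i,j\in H}\|\hat f_i-\hat f_j\|^2 .$$

The divisor $|H|-1$ makes the expected contribution of the noise the same for every partition, even when the noise level differs between classes.

**Theorem 2.** *For every $\mathcal S\subset\mathbb R^2$, under Assumptions 1 and 2 with $k$ classes, Algorithm 1 satisfies*
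$$\mathbb E\,\ell(\mathcal G,\hat{\mathcal H})\le C(\rho_*/\rho)^2 .$$

For $\rho\le c(\log k)^{-\beta}$, the two theorems show that the length needed to reach a small fixed error is
$$T\asymp\rho^{-1/\beta}+m^{-1}\rho^{-2-1/(2\beta)}. \tag{2.1}$$
Thus locations substitute for time points in exact proportion until $T$ falls to the order of $\rho^{-1/\beta}$. Beyond that point, more locations do not reduce the order of $T$.

### 2.4. Unknown number of classes

It is enough to know the order of magnitude of the class sizes.

**Corollary 1.** *Let Assumptions 1 and 2 hold with any number of classes, and let $\kappa\ge1$. A minimizer $\hat{\mathcal H}$ of $J(\mathcal H)+\kappa m\rho_*^2|\mathcal H|$ over $\mathcal P$ satisfies*
$$\mathbb E\,\ell(\mathcal G,\hat{\mathcal H})\le C\{\kappa(\rho_*/\rho)^2+\kappa^{-1}\}.$$

## 3. Two examples

### 3.1. Locations in three dimensions

For $\mathcal S\subset\mathbb R^3$, consider the partitions into $k$ Voronoi cells, with ties broken by index and with class sizes in $[m/4,4m]$. Let $\mathcal R_3(\rho)$ be the corresponding minimax risk under Assumption 1, and put
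$$\rho_3=\left(\frac{\sqrt{\log k}}{mT}\right)^{2\beta/(4\beta+1)}+T^{-\beta}.$$

**Theorem 3.** *Let $m$ be an even integer and $k_0\le k\le m^2$, where $k_0$ is an absolute constant.*

*(a) For every $\mathcal S\subset\mathbb R^3$, we have $\mathcal R_3(\rho)\le C(\rho_3/\rho)^2$.*

*(b) There is a set $\mathcal S\subset\mathbb R^3$ for which $\mathcal R_3(\rho)\ge1/200$ whenever $0<\rho\le c\min\{\rho_3,(\log k)^{-\beta}\}$.*

For instance, if $k=m=T\to\infty$, this set requires a separation larger than any planar map does, by a factor of order $(\log k)^{\beta/(4\beta+1)}$.

### 3.2. Mixing the spatial and temporal distances

Let $\Delta_{\mathcal S}$ be the matrix of Euclidean distances between locations. Let $\hat\Delta$ be the matrix of $\mathcal L_2$ distances between periodograms smoothed by the Daniell kernel, with any bandwidth in $(0,1]$. The method of [1] runs PAM on
$$\alpha\hat\Delta/\|\hat\Delta\|_F+(1-\alpha)\Delta_{\mathcal S}/\|\Delta_{\mathcal S}\|_F .$$
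Denote its output by $\mathcal H(\alpha)$.

**Theorem 4.** *Let $n\ge16$ be a multiple of four, $T\ge2$ and $0<\rho\le1$. There is a planar map with two equal Voronoi classes, satisfying Assumptions 1 and 2, for which*
$$\mathbb E\min_{0\le\alpha\le1}\ell(\mathcal G,\mathcal H(\alpha))\ge\frac12-\rho\sqrt T-C\sqrt{\frac{\log n}{n}} .$$

On this map, for large $n$, the method needs $T$ of order at least $\rho^{-2}$ to beat guessing, even if an oracle supplies $\alpha$. By (2.1), order $\rho^{-1/\beta}$ is enough when $n$ is large.

## 4. Conclusion and discussion

Within the model of Section 2, equation (2.1) determines, up to constants, how far spatial information can shorten the series. The answer depends on the size of a region, but not on the number of regions or the arrangement of the locations. Theorem 3 shows that this fails in three dimensions.

The lower bounds carry over to any larger model. The upper bounds use Gaussianity, independence between locations, balanced classes and a known $\beta$, and they control the fraction of errors rather than exact recovery. Step 3 of Algorithm 1 is an exhaustive search. We do not know whether $\rho_*$ is attainable in time polynomial in $n$, $k$ and $T$, or under only the four moments assumed in [1].

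## 5. Proofs

Write $N=mT$ and $\Lambda=\log N$. For vectors and arrays, $|\cdot|$ is the Euclidean norm, and $d_H$ is the Hamming distance.

### 5.1. The lower bounds

Let $p=\lfloor\rho^{-1/\beta}/4\rfloor$. Since $\rho\le c(\log k)^{-\beta}$ with $c$ small, we have $p\ge\rho^{-1/\beta}/8\ge1$ and $k^2e^{-p/4}\le1/200$. Also $\rho p\le\rho p^\beta\le1/4$. For $\omega\in\{-1,1\}^p$, define
$$f_\omega(\theta)=1+\frac{2\rho}{\sqrt p}\sum_{j=1}^p\omega_j\cos((p+j)\theta).$$
Then $\sup|f_\omega-1|\le2\rho\sqrt p\le1/2$. The Sobolev sum in Assumption 1 is at most $1+2\rho^2(3p)^{2\beta}\le R^2$.

We give the $k$ classes independent uniform sign vectors. We have $\|f_\omega-f_{\omega'}\|^2=8\rho^2d_H(\omega,\omega')/p$, and Hoeffding's inequality gives $\mathbb P(d_H<p/8)\le e^{-p/4}$. Hence Assumption 1 fails with prior probability at most $1/200$. As $\ell\le1$, it suffices to prove that the Bayes risk is at least $1/100$.

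**Lemma 1.** *Let $P_q$ be the joint law of $q$ series that share a uniformly drawn spectrum $f_\omega$ and are independent given $\omega$. Let $P_q^0$ be the law of $q$ independent standard Gaussian white noises. If $p\ge T$, then $P_q=P_q^0$. In general,*
$$\log\{1+\chi^2(P_q,P_q^0)\}\le(x^2+x)/2,\qquad x=qT\rho^2/\sqrt p\le3qT\rho^{(4\beta+1)/(2\beta)} .$$

*Proof.* Let $I+\Gamma_\omega$ be the covariance matrix of one series. If $p\ge T$, then $\Gamma_\omega=0$. In general, $\|\Gamma_\omega\|_{op}\le2\rho\sqrt p\le1/2$ and $\|\Gamma_\omega\|_F^2\le2T\rho^2$.

For independent $\omega,\omega'$, put $M=\Gamma_\omega\Gamma_{\omega'}$. A Gaussian integral gives
$$1+\chi^2=\mathbb E\det(I-M)^{-q/2}.$$
We expand the logarithm and use $|\operatorname{tr}M^j|\le4^{2-j}\|M\|_F^2$ for $j\ge2$. This yields
$$-\tfrac12\log\det(I-M)\le\tfrac12\operatorname{tr}M+\|M\|_F^2\le\frac{\rho^2}p\sum_{j=1}^p(T-p-j)_+\omega_j\omega_j'+8Tp\rho^4 .$$
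Since $\cosh t\le e^{t^2/2}$, we obtain $\log(1+\chi^2)\le x^2/2+8x\rho^2p^{3/2}$. Finally, $\rho^2p^{3/2}\le1/16$. □

**Proof of Theorem 1.** Either $\rho\le2cT^{-\beta}$ or $\rho\le2cN^{-2\beta/(4\beta+1)}$. For small $c$, Lemma 1 shows in both cases that $P_q$ and $P_q^0$ are within total variation distance $1/8$ for all $q\le4m$.

Order the locations along a direction in which their projections are distinct. Cut them into $k$ consecutive blocks of size $\lfloor m\rfloor$ or $\lceil m\rceil$. For $z\in\{0,1\}^{\lfloor k/2\rfloor}$, form $\mathcal G_z$ by moving the first $\lceil m/4\rceil$ locations of block $2j$ into block $2j-1$ whenever $z_j=1$. Then $\mathcal G_z\in\mathcal P_k$.

If $z_j\ne z_j'$, making the two partitions coincide requires deleting all the moved locations or all of the original block $2j-1$. Therefore
$$\ell(\mathcal G_z,\mathcal G_{z'})\ge d_H(z,z')/(4k).$$

Take $z$ uniform. Changing $z_j$ affects only the law of the data in blocks $2j-1$ and $2j$. Under either value, this law is within $1/4$ of white noise in total variation. The two laws are thus within $1/2$ of each other, so every estimate of $z_j$ errs with probability at least $1/4$.

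Given $\hat{\mathcal H}$, let $\mathcal G_{\hat z}$ be a nearest member of the family. By the triangle inequality,
$$\mathbb E\ell(\mathcal G_z,\hat{\mathcal H})\ge\tfrac12\mathbb E\ell(\mathcal G_z,\mathcal G_{\hat z})\ge\frac{\lfloor k/2\rfloor}{32k}\ge\frac1{96}.\qquad\square$$

**Proof of Theorem 3(b).** Choose distinct points $a_1,\dots,a_k$ on the circle $\{(\cos\phi,\sin\phi,0)\}$, and put $b_j=(0,0,j)$ for $1\le j\le k$. Let $c_{ij}$ be the point of the segment $[a_i,b_j]$ at distance $1/2$ from $a_i$.

The point $c_{i'j'}$ lies off the vertical axis and has the same longitude as $a_{i'}$. Hence, for $i'\ne i$,
$$|a_i-c_{i'j'}|>|a_{i'}-c_{i'j'}|=|a_i-c_{ij}| .$$
For $j'\ne j$, the point $c_{i'j'}$ is not on $[a_{i'},b_j]$. Hence
$$|b_j-c_{i'j'}|>|b_j-a_{i'}|-\tfrac12=|b_j-c_{ij}| .$$
For every permutation $\pi$, the centres $c_{i,\pi(i)}$ therefore generate a Voronoi partition pairing $a_i$ with $b_{\pi(i)}$.

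These finitely many inequalities are strict. They persist when each $a_i$ and each $b_j$ is replaced by $m/2$ sufficiently nearby locations. We obtain $k!$ admissible partitions, with
$$\ell(\mathcal G_\pi,\mathcal G_{\pi'})\ge d_H(\pi,\pi')/(2k).$$

Take $\pi$ uniform. Its mutual information $\mathcal I$ with the data is at most $k\,\mathrm{KL}(P_m,P_m^0)$. Since $\mathrm{KL}\le\log(1+\chi^2)$, Lemma 1 gives $\mathcal I\le(k\log k)/10$ for small $c$.

At most $2^kk^{k/2}$ permutations lie within distance $k/2$ of a given one. Fano's inequality, in the form of [18], gives
$$\mathbb P\{d_H(\hat\pi,\pi)>k/2\}\ge1-\frac{\mathcal I+\log2}{\log\{k!/(2^kk^{k/2})\}}\ge\frac12$$
for every estimate $\hat\pi$ and all $k\ge k_0$. Passing to a nearest member of the family as before, the Bayes risk is at least $1/16$. □

### 5.2. The upper bounds

We treat both dimensions together. In the plane, set $v=1$. In three dimensions, set $v=\log k$, and let $\mathcal P=\mathcal P_k$ be the family of Section 3.1. In both cases $1\le v\le2\log m$. We run Algorithm 1 with
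$$B=\min\{\lceil(N/\sqrt v)^{2/(4\beta+1)}\rceil,\lceil T/2\rceil\},$$
and write $\bar\rho$ for $\rho_*$ or $\rho_3$, as appropriate. Directly from these definitions,
$$B^{-\beta}\le C\bar\rho,\qquad\sqrt{vB}+\Lambda^3\le CN\bar\rho^2. \tag{5.1}$$

The argument has three steps. We bound the entropy of $\mathcal P$, then control the noise for a fixed comparison, and finally combine the two by chaining.

**Lemma 2.** *On any $s\ge1$ locations, the members of $\mathcal P$ induce at most $\exp\{Ck(v+\log(1+s/k))\}$ partitions.*

*Proof.* In the plane we use two published results.

- Any $j\ge3$ disjoint compact convex sets can be covered, one each, by convex polygons with disjoint interiors and at most $6j-9$ sides in total [13].
- Any $r$ points have at most $C^r$ partitions into parts with disjoint convex hulls [15]. General position is unnecessary, because disjointness survives a small perturbation.

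An induced partition has at most $4k$ classes. Enlarge their hulls slightly and apply the first result, adding distant dummy sets if there are fewer than three. Each polygon contains its own class and none of the other $s$ locations outside that class.

For every side of a polygon, mark a hull vertex of its class that is extreme in the outer normal direction. Retain this vertex and its at most two neighbours on the hull. At most $72k$ locations are retained.

At a marked vertex, consider the convex cone with that apex generated by the retained points of its class. This cone contains the whole class and lies in the half-plane of the corresponding side. The same is true if the hull is a segment or a point. The intersection of a class's cones therefore contains the class and lies in its polygon.

It follows that the retained set, its partition and the marks determine the induced partition. By the second result, the number of possibilities is at most
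$$\sum_{r\le72k}\binom sr(2C)^r\le\{C'(1+s/k)\}^{72k}.$$

In three dimensions, the partition is determined by the signs of at most $sk^2$ quadratic polynomials in the $3k$ coordinates of the centres. Any $M\ge d$ quadratics in $d$ variables have at most $(CM/d)^d$ sign patterns [19]. This gives $(Csk)^{3k}$, which suffices. □

**Lemma 3.** *Let $0<\varepsilon\le1$. If $M$ members of $\mathcal P$ have pairwise distances at least $\varepsilon$, then $\log M\le Ck\{v+\log(1/\varepsilon)\}$.*

*Proof.* Fix two of the members and draw locations independently and uniformly. As long as the two partitions coincide on the sample, the sample pairs some classes of one with classes of the other.

Call a draw *new* if it falls outside all intersections of previously paired classes. Once coincidence has failed, call every draw new. The partitions coincide on the union of those intersections, so each draw is new with conditional probability at least $\varepsilon$.

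A new draw either destroys coincidence or creates a pair, and at most $4k$ pairs can be created. If $U$ of the first $s$ draws are new, then
$$\mathbb P(\text{coincidence})\le\mathbb P(U\le4k)\le e^{4k}\,\mathbb Ee^{-U}\le e^{4k-\varepsilon s/2}.$$
For $s=\lceil(8k+4\log M)/\varepsilon\rceil$, a union bound shows that some sample distinguishes all $M$ members. Put $u=k^{-1}\log M$. Lemma 2 gives
$$u\le C\{v+\log((10+4u)/\varepsilon)\},$$
which implies the claim. □

For the second step, let
$$y(\boldsymbol Y_i)=\sqrt T\,(\hat\gamma_{i,0},\sqrt2\hat\gamma_{i,1},\dots,\sqrt2\hat\gamma_{i,B-1})=\mu_i+Z_i,\qquad\mathbb EZ_i=0 .$$
Then $|y(\boldsymbol Y_i)-y(\boldsymbol Y_j)|^2=T\|\hat f_i-\hat f_j\|^2$. We regard $\mu$ and $Z$ as $n\times B$ arrays.

**Lemma 4.** *There is an array $\tilde Z$ with independent centred rows such that:*

*(a) $\log\mathbb Ee^{\langle u,\tilde Z_i\rangle}\le C|u|^2$ for $|u|\le c_1$, where $c_1>0$ is a constant, and $\mathbb E|Z_i|^2+\mathbb E|\tilde Z_i|^2\le CB$;*

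*(b) $\log\mathbb Ee^{\lambda(\varphi(\tilde Z)-\mathbb E\varphi(\tilde Z))}\le C\Lambda\lambda^2$ for all real $\lambda$ and all 1-Lipschitz $\varphi$;*

*(c) $\mathbb E|Z-\tilde Z|^2\le CkN^{-4}$.*

*Proof.* We have $\langle u,y(x)\rangle=x^\top M_ux$, where $M_u$ is the symmetric Toeplitz matrix with entries
$$t_0=u_0/\sqrt T,\qquad t_{\pm h}=\frac{\sqrt T\,u_h}{\sqrt2\,(T-h)}\quad(0<h<B).$$
Since $T-h\ge T/2$, we have $\sum_ht_h^2\le4|u|^2/T$ and $\|M_u\|_F\le2|u|$. The covariance matrix of $\boldsymbol Y_i$ has operator norm at most $\sup f_i\le C$. Diagonalizing the quadratic form shows that $\langle u,Z_i\rangle$ has sub-exponential norm at most $C|u|$.

Consider the convex set
$$K=\Big\{x\in\mathbb R^T:\sup_\theta\Big|\sum_tx_te^{\iota t\theta}\Big|^2\le C_1T\Lambda\Big\}.$$
By Bernstein's inequality for trigonometric polynomials, the supremum of the modulus is at most twice its maximum on a grid of $CT$ points. Gaussian tail bounds then give $\mathbb P(\boldsymbol Y_i\notin K)\le N^{-10}$ for a large constant $C_1$. For $x\in K$, Parseval's identity gives $|M_ux|^2\le4C_1\Lambda|u|^2$. Thus $y$ is $C\sqrt\Lambda$-Lipschitz on $K$.

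Let $\tilde{\boldsymbol Y}_i=\boldsymbol Y_i$ if $\boldsymbol Y_i\in K$. Otherwise, draw $\tilde{\boldsymbol Y}_i$ independently from the law of $\boldsymbol Y_i$ conditioned on $K$. Put $\tilde Z_i=y(\tilde{\boldsymbol Y}_i)-\mathbb Ey(\tilde{\boldsymbol Y}_i)$.

The conditional law has density at most 2 with respect to the original law. Sub-exponential norms therefore grow by at most a constant factor, which proves (a).

A standard Gaussian vector conditioned on a convex set of positive measure is a 1-Lipschitz image of a standard Gaussian vector [20]. Hence $\tilde Z$ is, in law, a $C\sqrt\Lambda$-Lipschitz image of a standard Gaussian vector. Gaussian concentration proves (b).

Finally, the Cauchy–Schwarz inequality gives
$$\mathbb E|Z_i-\tilde Z_i|^2\le\mathbb E|y(\boldsymbol Y_i)-y(\tilde{\boldsymbol Y}_i)|^2\le CBN^{-5}.$$
Since $nB\le kN$, this proves (c). □

Using (b) alone would multiply the leading noise term by a logarithm. The next lemma uses (a) to make that loss additive. Write $\Psi(A)=\sum_{i,j}A_{ij}\langle\tilde Z_i,\tilde Z_j\rangle$.

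**Lemma 5.** *Let $A$ be symmetric with zero diagonal, with $\|A\|_{op}\le2$ and with rows satisfying $|A_i|\le6/\sqrt m$. For $|\lambda|\le c/(\Lambda+\sqrt{B/m})$,*
$$\log\mathbb Ee^{\lambda\Psi(A)}\le C\lambda^2(B+\Lambda^2)\|A\|_F^2 .$$

*Proof.* Let $Z'$ be an independent copy of $\tilde Z$, and set $V=AZ'$. The decoupling inequality [21, Section 6.1] gives
$$\mathbb Ee^{\lambda\Psi(A)}\le\mathbb E\exp\Big(4\lambda\sum_i\langle\tilde Z_i,V_i\rangle\Big).$$

We have $\mathbb E|V_i|^2\le CB|A_i|^2$, so $4|\lambda|\,\mathbb E|V_i|\le c_1/2$. Condition on $Z'$. If $4|\lambda||V_i|\le c_1$, apply Lemma 4(a) to the $i$th factor. Otherwise $|V_i|\le2(|V_i|-\mathbb E|V_i|)$, and we apply Lemma 4(b). Together these give
$$\mathbb Ee^{\lambda\Psi(A)}\le\mathbb Ee^{C\lambda^2\varphi^2},\qquad\varphi^2=\sum_i\big\{|V_i|^2+\Lambda(|V_i|-\mathbb E|V_i|)_+^2\big\}.$$

The function $|V_i|$ is $|A_i|$-Lipschitz in $Z'$, so its variance is at most $C\Lambda|A_i|^2$. Hence $\mathbb E\varphi^2\le C(B+\Lambda^2)\|A\|_F^2$.

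The function $\varphi$ is $\sqrt{1+\Lambda}\,\|A\|_{op}$-Lipschitz. Thus $\varphi-\mathbb E\varphi$ is sub-Gaussian with variance proxy $C\Lambda^2\|A\|_{op}^2$. Since $|\lambda|\le c/\Lambda$,
$$\log\mathbb Ee^{2C\lambda^2(\varphi-\mathbb E\varphi)^2}\le C'\lambda^2\Lambda^2\|A\|_{op}^2 .$$
The lemma follows from $\varphi^2\le2\mathbb E\varphi^2+2(\varphi-\mathbb E\varphi)^2$ and $\|A\|_{op}\le\|A\|_F$. □

For $\mathcal H\in\mathcal P$, let $A_{\mathcal H}$ have entry $1/(|H|-1)$ when $i\ne j$ lie in the same class $H$, and zero otherwise. Its operator norm is 1, and its rows have squared norm at most $8/m$. Lemma 5 therefore applies to differences of these matrices.

**Lemma 6.** $\ \mathbb E\max_{\mathcal H\in\mathcal P}\Psi(A_{\mathcal H}-A_{\mathcal G})\le Ck(\sqrt{vB}+\Lambda^3)$.

*Proof.* We first show that
$$\|A_{\mathcal H}-A_{\mathcal H'}\|_F^2\le Ck\,\ell(\mathcal H,\mathcal H'). \tag{5.2}$$
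Suppose the partitions coincide outside a set $D$ of $n\ell$ locations. The rows and columns indexed by $D$ contribute at most $C|D|/m$. Outside $D$, a pair of corresponding classes $H,H'$ contributes at most
$$16m^2\Big(\frac1{|H|-1}-\frac1{|H'|-1}\Big)^2\le\frac Cm\big||H|-|H'|\big| .$$
The size differences sum to at most $2|D|$, which proves (5.2).

Let $L=\lceil\log_2m\rceil$, $\mathcal N_0=\{\mathcal G\}$ and $\mathcal N_L=\mathcal P$. For $0<l<L$, let $\mathcal N_l$ be a maximal $2^{-l}$-separated subset of $\mathcal P$. Lemmas 2 and 3 give $\log|\mathcal N_l|\le Ck(v+l)$ for every $l\le L$.

Approximate $\mathcal H$ by a nearest element of each $\mathcal N_l$, and telescope. At level $l$ there are at most $e^{Ck(v+l)}$ increments. By (5.2), each has squared Frobenius norm at most $Ck2^{-l}$.

If $M$ variables $U_j$ satisfy $\log\mathbb Ee^{\lambda U_j}\le\sigma^2\lambda^2$ for $0<\lambda\le1/a$, then Jensen's inequality gives $\mathbb E\max_jU_j\le C(\sigma\sqrt{\log M}+a\log M)$. By Lemma 5, the expectation in the statement is therefore at most
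$$Ck\sum_{l=1}^L\Big\{\sqrt{(B+\Lambda^2)2^{-l}(v+l)}+(v+l)\big(\Lambda+\sqrt{B/m}\big)\Big\}.$$
The result follows because $v\le CL$, $L\le C\Lambda$ and $L^2\le C\sqrt m$. □

**Proof of Theorem 2, Theorem 3(a) and Corollary 1.** We may assume $\rho\ge C\bar\rho$ for a large $C$, since otherwise the claims follow from $\ell\le1$.

On a class $H$, the matrix $I-A_{\mathcal H}$ is $|H|/(|H|-1)$ times the centring projection. Hence $0\preceq I-A_{\mathcal H}\preceq2I$, and
$$TJ(\mathcal H)=\langle\mu+Z,(I-A_{\mathcal H})(\mu+Z)\rangle .$$
Put $w_{\mathcal H}=(I-A_{\mathcal H})\mu$ and $W(\mathcal H)=\langle\mu,w_{\mathcal H}\rangle$. Then $|w_{\mathcal H}|^2\le2W(\mathcal H)$ and $w_{\mathcal G}=0$. Consequently,
$$T\{J(\mathcal H)-J(\mathcal G)\}=W(\mathcal H)+2\langle Z,w_{\mathcal H}\rangle-\langle Z,(A_{\mathcal H}-A_{\mathcal G})Z\rangle .$$

Define the nonnegative variables
$$E_1=\max_{\mathcal H\in\mathcal P}\{-2\langle\tilde Z,w_{\mathcal H}\rangle-|w_{\mathcal H}|^2/8\},\qquad E_2=\max_{\mathcal H\in\mathcal P}\Psi(A_{\mathcal H}-A_{\mathcal G}),$$
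$$E_3=8|Z-\tilde Z|^2+2|Z-\tilde Z|(|Z|+|\tilde Z|).$$
Using $2|\langle Z-\tilde Z,w\rangle|\le|w|^2/8+8|Z-\tilde Z|^2$, we obtain
$$T\{J(\mathcal H)-J(\mathcal G)\}\ge W(\mathcal H)/2-E_1-E_2-E_3 .$$

By Lemma 4(b), each variable in the maximum defining $E_1$ has moment generating function at most 1 at $\lambda=c/\Lambda$. Thus $\mathbb EE_1\le C\Lambda\log|\mathcal P|\le Ck\Lambda^2$. Lemma 6 bounds $\mathbb EE_2$, and Lemma 4(a) and (c) give $\mathbb EE_3\le Ck$. By (5.1), the variable $\Xi=(E_1+E_2+E_3)/T$ satisfies
$$\mathbb E\,\Xi\le Cn\bar\rho^2 .$$

Now let
$$e(\mathcal H)=\sum_{H\in\mathcal H}\Big(|H|-\max_{G\in\mathcal G}|H\cap G|\Big).$$
For locations in different true classes, Assumption 1 and (5.1) give
$$|\mu_i-\mu_j|^2\ge T(\rho^2-4R^2B^{-2\beta})\ge T\rho^2/2 .$$
Each $i\in H$ differs in true class from at least $|H|-\max_G|H\cap G|$ members of $H$. Hence $W(\mathcal H)\ge T\rho^2e(\mathcal H)/4$, and
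$$J(\mathcal H)-J(\mathcal G)\ge\rho^2e(\mathcal H)/8-\Xi\qquad\text{for all }\mathcal H\in\mathcal P. \tag{5.3}$$

To relate $e(\mathcal H)$ to $\ell$, map each class of $\mathcal H$ to a true class with which it has the largest intersection. If $r$ true classes are missed, then $rm/4\le e(\mathcal H)$. Deleting $|\mathcal H|-|\mathcal G|+r$ classes of $\mathcal H$ makes the map injective. Deleting also the locations counted by $e(\mathcal H)$ makes the partitions coincide. Therefore
$$n\,\ell(\mathcal G,\mathcal H)\le17e(\mathcal H)+4m(|\mathcal H|-|\mathcal G|). \tag{5.4}$$

For the minimizer over $\mathcal P_k$, (5.3) gives $e(\hat{\mathcal H})\le8\Xi/\rho^2$. Together with (5.4), this proves both theorems.

For the penalized minimizer, (5.3) gives
$$\rho^2e(\hat{\mathcal H})/8+\kappa m\rho_*^2(|\hat{\mathcal H}|-|\mathcal G|)\le\Xi .$$
As $|\mathcal G|\le4k$, it follows that
$$e(\hat{\mathcal H})\le\frac{8(\Xi+4\kappa n\rho_*^2)}{\rho^2},\qquad m(|\hat{\mathcal H}|-|\mathcal G|)\le\frac{\Xi}{\kappa\rho_*^2}.$$
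Substituting in (5.4) proves the corollary. □

### 5.3. The example for mixed distances

**Proof of Theorem 4.** Take the locations $(z+\varepsilon j/n,\pm\varepsilon)$, where $z\in\{0,1\}$ and $1\le j\le n/4$. The number $\varepsilon\le1/100$ is chosen below. We call the two values of $z$ the *ends* of the map; each end has diameter at most $3\varepsilon$.

The upper and lower locations form the two classes. They carry Gaussian white noise of variance $1$ and $1+\rho$, respectively. Both assumptions hold, and the law of the data does not depend on $\varepsilon$.

For candidate medoids $a\ne b$, put $U_i=\hat\Delta(i,a)-\hat\Delta(i,b)$. We first check that these $n$ values are almost surely distinct. The polynomial map from a series to its $T$ sample autocovariances has nonzero Jacobian at $(1,0,\dots,0)$, so the autocovariances have a joint density. The Daniell weights at lags 0 and 1 are nonzero. The smoothed periodogram therefore has a density on a Euclidean space of dimension at least two. In such a space, the difference of the distances to two distinct points has null level sets, which proves the claim.

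Let $M=\max_{i,j}\hat\Delta(i,j)$. Choose $\varepsilon$ so small that, with probability at least $1-1/n$, all gaps between the $U_i$ exceed $60\varepsilon M$ for every pair $a,b$. We work on this event.

The dissimilarity given to PAM is proportional to $\Delta_{\mathcal S}+\lambda\hat\Delta$ for some $\lambda\in[0,\infty]$, where $\lambda=\infty$ means $\hat\Delta$ alone.

Suppose first that $\lambda M\le1/10$. Dissimilarities are at most $0.13$ within an end and at least $0.99$ between ends. Two medoids at the same end cost at least $0.49n$, and one swap lowers this to at most $0.13n$. PAM therefore returns the two ends, and the loss is $1/2$.

Suppose next that $\lambda M>1/10$. Location $i$ is assigned by comparing $U_i$ with the threshold $\{\Delta_{\mathcal S}(i,b)-\Delta_{\mathcal S}(i,a)\}/\lambda$. Within an end, these thresholds lie in an interval of length at most $60\varepsilon M$, which contains at most one $U_i$. The locations of that end assigned to $a$ are thus exactly those with $U_i$ below a single cut-off.

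Conditionally on $\boldsymbol Y_a$ and $\boldsymbol Y_b$, the remaining $U_i$ are independent, with one law for each class. By Pinsker's inequality, these two laws are within $\rho\sqrt T$ in total variation.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each class at each end, and take a union bound over $a,b$. Outside a further event of probability $1/n$, the proportions $p_1,p_2$ of the two classes assigned to $a$ satisfy
$$|p_1-p_2|\le\rho\sqrt T+C\sqrt{\log n/n},$$
simultaneously for all medoids and all cut-offs. The loss equals $(1-|p_1-p_2|)/2$. Neither exceptional event depends on $\alpha$, so taking expectations completes the proof. □
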